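\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\DeclareMathOperator{\reg}{reg}
\DeclareMathOperator{\conf}{conf}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmin}{arg\,min}
\title{Dimension and Approximation Error of Convex Methods\\ for Unimodal Ordinal Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Threshold methods for ordinal regression learn a single score by minimizing a convex surrogate risk. The ordinal structure of the data is often formalized as unimodality of the conditional distribution of the label. In this paper, we determine how many scores a convex method needs under that hypothesis to minimize the misclassification rate with $K$ labels. Bayes optimality for all unimodal data needs exactly $K-1$ scores, as many as with no hypothesis at all. For strictly unimodal data the number is exactly $\lceil\log_2K\rceil$. An explicit smooth loss attains it, whereas piecewise-linear losses still need $K-1$. To come within $\epsilon$ of the Bayes error on either class, $\Theta(\log\min\{K,1/\epsilon\})$ scores are necessary and sufficient, exponentially fewer than without unimodality. The lower bounds extend to methods with learned bias parameters and an optimally chosen labeling function.
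\end{abstract}

\section{Introduction}

\emph{Ordinal regression} (\emph{OR}) predicts a label from an ordered scale, such as an age or a rating. A common mathematical reading of ``ordered'' is the \emph{unimodality hypothesis}: given the explanatory variable, the label probabilities first rise and then fall along the scale \citep{dacosta,beckham}. Many benchmark data come close to satisfying it \citep{yam22,yam26}.

\emph{Threshold methods} use the order to replace the $K-1$ scores of a general classifier by one score. \citet{yt} asked for which data this works. They proved Bayes optimality under two likelihood models, conjectured that performance can degrade for other unimodal data, and identified a weakness of piecewise-linear losses. Behind their study lies a question that concerns all losses at once. How far does unimodality allow the number of scores to be reduced, and at what cost in approximation error?

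We answer this question for the misclassification rate and arbitrary convex surrogate losses; see Table~\ref{tab}. Section~\ref{sec:prep} formulates the problem and reviews earlier work. Section~\ref{sec:an} states and discusses the results, and Section~\ref{sec:con} concludes. All proofs are in Appendix~\ref{sec:proofs}.

\begin{table}[h]
\centering
\caption{Least number of scores of a convex method. The upper left entry is due to \citet{ra}, and the upper right one follows from their technique. The other two rows are the results of this paper.}
\label{tab}
\begin{tabular}{lcc}
\toprule
Conditional distributions & Bayes optimal & Within $\epsilon$ of the Bayes error\\
\midrule
Arbitrary & $K-1$ & $\Omega(\min\{K,1/\epsilon\})$\\
Unimodal & $K-1$ & $\Theta(\log\min\{K,1/\epsilon\})$\\
Strictly unimodal & $\lceil\log_2K\rceil$ & $\Theta(\log\min\{K,1/\epsilon\})$\\
\bottomrule
\end{tabular}
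\end{table}

\section{Preparation}\label{sec:prep}

\subsection{Formulation of the Task and of Unimodal Data}

Let $X$ be an explanatory variable and $Y\in[K]:=\{1,\dots,K\}$ a label, with $K\ge3$. Let $\Delta_{K-1}$ be the set of \emph{probability mass functions} (\emph{PMFs}) on $[K]$. The \emph{conditional probability distribution} (\emph{CPD}) of $Y$ given $X$ is written $p(X)$. A classifier $f$ exceeds the Bayes error by $\E[\reg(f(X),p(X))]$, where
\[
\reg(k,p):=\max_yp_y-p_k .
\]
Let $\cU$ be the set of \emph{unimodal} PMFs, which satisfy $p_1\le\dots\le p_m\ge\dots\ge p_K$ for some $m$. Let $\cS\subset\cU$ be the set of \emph{strictly unimodal} PMFs, for which all these inequalities are strict. Data are called unimodal or strictly unimodal if all their CPDs are so. We do not restrict how the spread of the CPD varies with $X$. Thus the overall heteroscedastic data of \citet{yt} are included.

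\subsection{Formulation of Convex Methods}

A \emph{convex loss of dimension $d\ge1$} is a function $\phi:U\times[K]\to[0,\infty)$, where $U\subseteq\R^d$ is nonempty and convex and each $\phi(\cdot,y)$ is convex. The learning procedure minimizes $\E[\phi(a(X),Y)]$ over all measurable $a$ with values in $U$. The labeling procedure predicts $h(a(X))$ with a \emph{labeling function} $h:U\to[K]$. Threshold methods have $d=1$ and also learn bias parameters, which we treat in Section~\ref{sec:bias}.

For $p\in[0,\infty)^K$, put $R_p(u):=\sum_yp_y\phi(u,y)$ and $H(p):=\inf_uR_p(u)$. The worst-case \emph{excess approximation error} on a class $\cP\subseteq\Delta_{K-1}$ is
\begin{equation}
\cE(\phi,h;\cP):=\sup_{p\in\cP}\ \inf_{\eta>0}\ \sup\{\reg(h(u),p)\mid R_p(u)\le H(p)+\eta\}.
\end{equation}
This is the largest excess over the Bayes error that can remain, for data with CPDs in $\cP$, as the surrogate risk tends to its infimum. We call $(\phi,h)$ \emph{consistent on $\cP$} if it is zero, which is the usual notion of calibration over $\cP$ \citep{ra,nueve}. We write $\cE_d(\cP)$ for its infimum over all $(\phi,h)$ of dimension $d$.

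We say that $p$ and $q$ \emph{collide} if $H(p+q)=H(p)+H(q)$. Equivalently, $R_p$ and $R_q$ have a common minimizing sequence, so rescaling $p$ or $q$ does not affect the property. Along a subsequence the predicted label is constant. Hence colliding $p,q\in\cP$ give, for every $h$,
\begin{equation}\label{eq:conf}
\cE(\phi,h;\cP)\ge\conf(p,q):=\tfrac12\min_k\{\reg(k,p)+\reg(k,q)\}.
\end{equation}
If $R_{p+q}$ attains its infimum, then $R_p$ and $R_q$ share an exact minimizer. Bounds obtained from \eqref{eq:conf} therefore also apply when the approximation error is defined through exact minimizers, as in \citet{yt}.

\subsection{Research Objectives and Related Works}

Our objectives are the least dimension that permits consistency on $\cU$ and on $\cS$, and the size of $\cE_d$ below that dimension. We concentrate on the misclassification rate because the absolute and squared errors need only one score for any data, namely the conditional median and mean. \citet{pedregosa} study the consistency of the standard OR surrogates.

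\citet{ra} introduced the convex calibration dimension and showed that it is $K-1$ for the misclassification rate on $\Delta_{K-1}$. Logarithmic dimension is known under low-noise conditions, in which one label has most of the probability \citep{aa,nueve}, and for classification with a cheap reject option \citep{rta}. Unimodal data need not have a dominant label, so these results do not apply. For densities on the real line, \citet{df} and \citet{hf} proved impossibility results for eliciting the mode under unimodality. They do not give the dimension for $K$ labels.

The standard tool for lower bounds is that each PMF lies in a \emph{flat} of codimension at most $d$ whose members share their surrogate minimizers \citep{ra,aa,ffw}. We use it too (Lemma~\ref{lem:flat}). However, asking only that each PMF have a flat with a common mode cannot prove a bound larger than $4$ on $\cU$.\footnote{Write $\delta_k=p_{k+1}-p_k$, and let $p\in\cU$ have modes $\alpha,\dots,\beta$. Fix the values of $\delta_{\alpha-1}$ and $\delta_\beta$ (when defined), $\sum_{\alpha\le k<\beta}\delta_k$, and $\sum_{\alpha\le k<\beta}k\delta_k$. A unimodal PMF in this flat has a mode $m\in[\alpha,\beta]$, and the nonnegative terms $(m-\frac12-k)\delta_k$, $\alpha\le k<\beta$, sum to zero. So it has the same modes as $p$.} Our lower bounds relate the flats at a sequence of PMFs, each chosen in response to the loss. Our upper bounds make a single convex loss carry out a sequential search. The closest antecedents of these two ideas are in the theory of search: sequential maximization of unimodal functions \citep{kiefer}, and the optimality of bisection among algorithms that use linear measurements \citep{sikorski}.

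\section{Analyses}\label{sec:an}

\subsection{Unimodal Data}

For exact consistency, unimodality does not save a single score.

\begin{theorem}\label{thm:weak}
The least dimension of a convex loss that is consistent on $\cU$ is $K-1$. More precisely, under every convex loss of dimension $d<K-1$, there is a colliding pair of unimodal PMFs with positive entries and different unique modes.
\end{theorem}

\noindent
This strengthens the bound of \citet{ra} from $\Delta_{K-1}$ to $\cU$. The proof starts at the uniform PMF and removes labels from the set of modes one at a time. It shows that one of the two end labels can always be removed in a way that uses up a dimension.

\subsection{Strictly Unimodal Data}

For $p\in\cS$, comparing $p_k$ with $p_{k+1}$ reveals on which side the mode lies. The following \emph{bisection loss} lets the signs of the first $i-1$ scores select the comparison made by the $i$-th score.

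Let $d=\lceil\log_2K\rceil$, and take a binary tree of depth $d$ with leaves $1,\dots,K$ from left to right. Each $k\in[K-1]$ corresponds to the internal node that separates $k$ from $k+1$. Suppose that this node is reached from the root by the turns $\sigma_1,\dots,\sigma_{i-1}$, with $+1$ for right and $-1$ for left. Put
\[
\omega_k(u):=\tanh(u_i)\prod_{j<i}g(\sigma_ju_j),\qquad
g(t):=\begin{cases}e^{-1/t}&\text{if }t>0,\\0&\text{otherwise.}\end{cases}
\]
With $\omega_0=\omega_K=0$, define
\begin{equation}
\phi_{\rm bis}(u,y):=1+\frac12\|u\|_2^2+\frac{\omega_y(u)-\omega_{y-1}(u)}{12d},\qquad u\in\R^d.
\end{equation}
As in an immediate-threshold loss, the label $y$ enters through its two adjacent boundaries only. The labeling function $h_{\rm bis}$ descends the tree and turns right at the $i$-th step if and only if $u_i>0$.

\begin{theorem}\label{thm:strict}
The least dimension of a convex loss that is consistent on $\cS$ is $\lceil\log_2K\rceil$. In detail:
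\begin{itemize}
\item[\rm(a1)] $\phi_{\rm bis}$ is $C^\infty$ and strongly convex, and $(\phi_{\rm bis},h_{\rm bis})$ is consistent on $\cS$.
\item[\rm(a2)] No convex loss of dimension $d<\lceil\log_2K\rceil$ is consistent on $\cS$.
\item[\rm(a3)] Consistency on $\cS$ requires $d\ge K-1$ if each $\phi(\cdot,y)$ is a maximum of finitely many affine functions on $\R^d$. The same holds if $\phi(u,y)=\psi(u)-u\cdot v_y+c_y$ for a convex $\psi$, vectors $v_y$, and constants $c_y$.
\end{itemize}
\end{theorem}

\noindent
The class $\cS$ contains the CPDs of all adjacent categories logit models with ordered biases, apart from ties. The guarantee (a1) allows a different such model at each value of $X$. The second family in (a3) includes least squares regression on any code for the labels, and softmax with a fixed low-rank output layer. The first shows that piecewise-linear losses, whose drawbacks for threshold methods were observed by \citet[Section 3.3]{yt}, need exponentially more scores than smooth ones.

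\subsection{Size of the Approximation Error}

The next theorem quantifies the cost of using fewer scores. It also shows that the gap between $\cU$ and $\cS$ reduces to a constant factor in the dimension once any positive error is tolerated.

\begin{theorem}\label{thm:approx}
The following statements hold.
\begin{itemize}
\item[\rm(b1)] If $K>2^d$, there is a compact set $\cC\subset\cS$ of PMFs with positive entries, depending only on $K$ and $d$, with this property: under every convex loss of dimension $d$, some $p,q\in\cC$ with $\conf(p,q)\ge2^{-9d-8}$ collide.
\item[\rm(b2)] For every $\epsilon\in(0,1)$ there are a dimension
\[
d\le\min\{18\lceil\log_2K\rceil+18,\ 54\log_2(1/\epsilon)+300\},
\]
a $C^\infty$ strongly convex loss on $\R^d$, a labeling function $h$, and $C=C(K,\epsilon)<\infty$ such that
\[
\reg(h(u),p)\le\epsilon+C\{R_p(u)-H(p)\}\quad\text{for all }u\in\R^d,\ p\in\cU.
\]
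\item[\rm(b3)] If $K\ge2d+2$, then $\cE_d(\Delta_{K-1})\ge1/(2d+2)$.
\end{itemize}
\end{theorem}

\noindent
Statement (b3) is a direct use of flats and is included for comparison. Statements (b1) and (b2) immediately give the following.

\begin{corollary}
Whenever $K>2^d$,
\[
2^{-9d-8}\le\cE_d(\cS)\le\cE_d(\cU)\le2^{6-d/54}.
\]
For $0<\epsilon\le1/2$, the least dimension that achieves excess approximation error at most $\epsilon$, on $\cU$ or on $\cS$, is $\Theta(\log\min\{K,1/\epsilon\})$ with absolute constants.
\end{corollary}

Unimodality therefore changes the decay of the error in $d$ from at best $1/d$ to exponential. Taking expectations in (b2) also covers almost unimodal data. For any data distribution, the excess misclassification rate is at most $\epsilon+\Pr(p(X)\notin\cU)$ plus $C$ times the excess surrogate risk.

The lower bounds on $\cU$ extend to the task that counts a prediction $k$ as wrong only if $|k-Y|>t$, for an integer $t\ge0$, with $K$ replaced by $K'=\lfloor K/(2t+1)\rfloor$. To see this, spread each probability of a PMF on $[K']$ evenly over $2t+1$ consecutive labels. This preserves unimodality and turns a convex loss for $K$ labels into one for $K'$ labels. The largest mass of a window of $2t+1$ labels equals the largest original probability, so the conflict in \eqref{eq:conf} is unchanged.

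\subsection{Learned Bias Parameters}\label{sec:bias}

A threshold method minimizes $\E[\phi(a(X),b,Y)]$ over $a$ and a bias parameter vector $b$ together, and it may fit its labeling function afterwards. Its effective loss $\phi(\cdot,\bar b,\cdot)$ then depends on the data, so a collision for a fixed loss does not yet show that the method fails. The following theorem closes this gap.

\begin{theorem}\label{thm:bias}
Let each $\phi(\cdot,\cdot,y):\R^d\times\R^m\to[0,\infty)$ be convex, with $m$ arbitrary. Let $\cB\subseteq\R^m$ be nonempty, closed, and convex, and assume that $\sum_y\phi(\cdot,\cdot,y)$ has bounded sublevel sets in $\R^d\times\cB$. Minimize the surrogate risk over all measurable $a$ and all $b\in\cB$.
\begin{itemize}
\item[\rm(c1)] If $K>2^d$, there are strictly unimodal data and a minimizer $(\bar a,\bar b)$ such that $h\circ\bar a$ exceeds the Bayes error by at least $2^{-9d-8}$ for every measurable $h$.
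\item[\rm(c2)] If $\phi$ is differentiable and $d<K-1$, there are unimodal data and a minimizer $(\bar a,\bar b)$ such that $h\circ\bar a$ is not Bayes optimal for any $h$.
\end{itemize}
\end{theorem}

\noindent
The standing assumptions hold for all the convex all-threshold and immediate-threshold losses of \citet[Table 1]{yt}, with $b_1=0$ and with or without the order constraint. For the logistic, exponential, and squared versions, strict convexity makes the minimizer almost surely unique on the data we construct. Thus the sub-optimality seen in their simulations with overall heteroscedastic data is an instance of a general obstruction. Already for $K=3$, no one-score loss of this kind avoids it on all strictly unimodal data.

\section{Conclusion and Future Works}\label{sec:con}

We determined how many scores a convex method needs to minimize the misclassification rate under the unimodality hypothesis. Exact consistency takes $K-1$ scores on unimodal data and $\lceil\log_2K\rceil$ on strictly unimodal data. With $d<\log_2K$ scores, the best possible excess approximation error decays exponentially in $d$, and learning bias parameters does not improve this order.

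These results concern the approximation error, and we make no claim about finite-sample performance. The scores of the bisection loss can be very small, and the constant $C$ in (b2) can be large. Some ill-conditioning is unavoidable. If $d<K-1$, no bound $\reg(h(u),p)\le\zeta(R_p(u)-H(p))$ with $\zeta$ continuous and $\zeta(0)=0$ holds throughout $\cS$, since it would extend by continuity to the pair in Theorem~\ref{thm:weak}. The optimal trade-off among $d$, $\epsilon$, and $C$ remains open. So does the sharp exponent of $\cE_d(\cU)$; we have not optimized our constants.

\appendix
\section{Proofs of Theorems}\label{sec:proofs}

Throughout, $\delta_k(p):=p_{k+1}-p_k$ and $e_k$ is the $k$-th unit vector. A vector is \emph{positive} if all its entries are, and we speak of its modes and its unimodality as for its normalization. The function $H$ is concave and positively homogeneous, hence continuous at positive vectors.

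\subsection{Two Lemmas on Flats}

For positive $p$, define
\[
E(p):=\{w\in\R^K\mid p\pm tw\text{ are positive and }H(p+tw)+H(p-tw)=2H(p)\text{ for some }t>0\}.
\]
Let $\cV(p)$ be the set of subspaces $V\subseteq\R^K$ of dimension at most $d$ such that
\begin{equation}\label{eq:flat}
H(p+w)+H(p-w)=2H(p)\quad\text{whenever $w\perp V$ and $p\pm w$ are positive.}
\end{equation}
The first assertion below is the flat property of \citet{ra} and \citet{ffw}. We prove it without assuming that minimizers exist.

\begin{lemma}\label{lem:flat}
For positive $p$, the set $\cV(p)$ is nonempty and $E(p)$ is a subspace. If $w,w'\in E(p)$, then $p+tw$ and $p+tw'$ collide for all small $t>0$.
\end{lemma}

\begin{proof}
Suppose that the domains of finitely many proper convex functions have a common relative interior point. Then the conjugate of their sum is the infimal convolution of their conjugates, and the infimum is attained \citep[Theorem 16.4]{rock}. Apply this at $0$ to the functions $p_y\phi(\cdot,y)$, extended by $+\infty$ outside $U$. We obtain $g_y\in\R^d$ and $c_y\in\R$ with
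\begin{equation}\label{eq:dual}
\phi(u,y)\ge c_y+g_y\cdot u\ \text{ on }U,\qquad\sum_yp_yg_y=0,\qquad c\cdot p=H(p).
\end{equation}
Let $V$ be the row space of the matrix $(g_1,\dots,g_K)$. For $w$ as in \eqref{eq:flat} we get $H(p\pm w)\ge c\cdot(p\pm w)$. This gives ``$\ge$'' in \eqref{eq:flat}, and concavity gives ``$\le$''.

Next take an affine majorant of $H$ that touches it at $p$, and let $N$ be the convex set of positive vectors at which it touches. Then $w\in E(p)$ if and only if $p\pm tw\in N$ for all small $t>0$. Convexity of $N$ makes $E(p)$ a subspace. For $q,q'\in N$ we have $H(q+q')=2H((q+q')/2)=H(q)+H(q')$.
\end{proof}

For an interval $J=\{\alpha,\dots,\beta\}\subseteq[K]$, let $A_J$ be the set of positive PMFs with $\delta_k>0$ for $k<\alpha$, $\delta_k=0$ for $\alpha\le k<\beta$, and $\delta_k<0$ for $k\ge\beta$. If $J'\subseteq J$, then $A_J$ lies in the closure of $A_{J'}$. Put
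\[
W_J:=\spn\{e_{k+1}-e_k\mid\alpha\le k<\beta\},\qquad
\rho(p,J):=\max_{V\in\cV(p)}\dim(V\cap W_J)\in\{0,\dots,d\}.
\]

\begin{lemma}\label{lem:drop}
Let $p$ be positive and let $J'\subset J$ be intervals. Suppose that $E(p)^\perp\cap W_J$ is not contained in $W_{J'}$. Then $\rho(p',J')\le\rho(p,J)-1$ for all $p'$ sufficiently close to $p$.
\end{lemma}

\begin{proof}
Every $V\in\cV(p)$ satisfies $V^\perp\subseteq E(p)$, and so contains $E(p)^\perp$. Thus $V\cap W_{J'}$ is a proper subspace of $V\cap W_J$, which gives $\rho(p,J')\le\rho(p,J)-1$.

It remains to show that $\rho(\cdot,J')$ is upper semicontinuous. Let $p_n\to p$ and $V_n\in\cV(p_n)$, with $\dim(V_n\cap W_{J'})\ge j$. Along a subsequence, $V_n$ converges to a subspace $V$ of the same dimension, and $\dim(V\cap W_{J'})\ge j$. Each $w\perp V$ is a limit of vectors $w_n\perp V_n$. By continuity of $H$, \eqref{eq:flat} passes to the limit, so $V\in\cV(p)$.
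\end{proof}

\subsection{Proof of Theorem~\ref{thm:weak}}

The squared loss for the indicators of the first $K-1$ labels recovers $p$, so $K-1$ scores suffice.

Let $d<K-1$. Start with $J=[K]$ and the uniform PMF $p\in A_J$. Given $p\in A_J$ with $J=\{\alpha,\dots,\beta\}$ and $\alpha<\beta$, check whether Lemma~\ref{lem:drop} applies with $J'=J\setminus\{\alpha\}$ or with $J'=J\setminus\{\beta\}$. If it does, replace $(p,J)$ by $(p',J')$, with $p'\in A_{J'}$ sufficiently close to $p$. Each replacement lowers $\rho(p,J)$, so there are at most $d$ of them. Hence the process stops at some $p\in A_J$ with $\alpha<\beta$ and
\[
E(p)^\perp\cap W_J\subseteq W_{J\setminus\{\alpha\}}\cap W_{J\setminus\{\beta\}}.
\]
Consider the image of $E(p)$ under $\delta_J:=(\delta_\alpha,\dots,\delta_{\beta-1})$. The inclusion says that every vector orthogonal to this image has zero first and last coordinates. So there are $w,w'\in E(p)$ with
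\begin{equation}\label{eq:ww}
\delta_J(w)=(-1,0,\dots,0),\qquad\delta_J(w')=(0,\dots,0,1).
\end{equation}
For small $t>0$, the vectors $p+tw$ and $p+tw'$ are positive and unimodal, with unique modes $\alpha$ and $\beta$. They collide by Lemma~\ref{lem:flat}, and \eqref{eq:conf} rules out consistency.\qed

\subsection{Proof of Theorem~\ref{thm:strict}}

\paragraph{Proof of (a1)}
The functions $g$, $g'$, $\tanh$, and $\tanh'$ are bounded by $1$ in absolute value, and $g''$ and $\tanh''$ by $3$. So the Hessian of $\omega_k$ has operator norm at most $3d$, and the Hessian of $\phi_{\rm bis}(\cdot,y)$ is at least $I/2$. For a PMF $p$,
\[
R_p(u)=1+\frac12\|u\|_2^2-\frac1{12d}\sum_{k=1}^{K-1}\delta_k(p)\,\omega_k(u).
\]
Let $p\in\cS$. Let the path from the root to its mode visit the nodes $k_1,\dots,k_n$, with turns $\sigma_1,\dots,\sigma_n$. Then $\sigma_i\delta_{k_i}(p)>0$. For $0\le l\le d$, let $u^{(l)}$ minimize $R_p$ among vectors that vanish beyond the $l$-th coordinate. We prove by induction on $i\le n$ that
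\[
\sigma_iu^{(l)}_i>0\quad\text{for all }l\ge i.
\]
Assume this for smaller indices, and compute $\nabla R_p(u^{(i-1)})$. Its first $i-1$ coordinates vanish by optimality. For the other coordinates, we go through the nodes.
\begin{itemize}
\item A node reached by fewer than $i-1$ turns does not depend on these coordinates.
\item A node reached by more than $i-1$ turns has a factor $g(\pm u_i)$, which vanishes with its derivative at $u_i=0$.
\item Among the nodes reached by exactly $i-1$ turns, only $k_i$ has a nonzero product of $g$'s, by the induction hypothesis.
\end{itemize}
Hence $\nabla R_p(u^{(i-1)})=-c\sigma_ie_i$ with $c>0$. For $l\ge i$, convexity now gives
\[
0>R_p(u^{(l)})-R_p(u^{(i-1)})\ge-c\sigma_iu_i^{(l)},
\]
which completes the induction. Thus $h_{\rm bis}$ returns the mode on a neighborhood of the minimizer $u^{(d)}$. By strong convexity, all sufficiently good approximate minimizers lie in this neighborhood.

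\paragraph{Proof of (a2)}
Suppose that $(\phi,h)$ is consistent on $\cS$, and let $p\in A_J$ with $|J|\ge2$. If $E(p)^\perp\cap W_J=\{0\}$, then some $w\in E(p)$ has $\delta_J(w)=(1,\dots,1)$. For small $t>0$, the vectors $p\pm tw$ would be strictly unimodal with different modes and would collide. So $E(p)^\perp\cap W_J\ne\{0\}$.

Cover $J$ by two subintervals $J_1,J_2$ of size $\lceil|J|/2\rceil$ that share at most one label. Since $W_{J_1}\cap W_{J_2}=\{0\}$, Lemma~\ref{lem:drop} applies to one of them. Starting from the uniform PMF and $J=[K]$, we can repeat this step $\lceil\log_2K\rceil$ times. Each step lowers $\rho$, so $d\ge\lceil\log_2K\rceil$.

\paragraph{Proof of (a3)}
Let $d<K-1$, and let $p^0$ be the uniform PMF. We claim that some $w\ne0$ with $\sum_yw_y=0$ lies in $E(p)$ for all $p$ near $p^0$.

For the second family, any such $w$ with $\sum_yw_yv_y=0$ will do. For the first, $H(p)$ is the minimum of $p\cdot z$ over the polyhedron $\{z\mid\exists u\ \forall y:z_y\ge\phi(u,y)\}\subseteq[0,\infty)^K$. So $H$ is a minimum of finitely many linear functions. Near $p^0$ only those active at $p^0$ matter, and they all agree on $E(p^0)$. Therefore $E(p^0)\subseteq E(p)$ for $p$ near $p^0$. The claim follows because $\dim E(p^0)\ge K-d\ge2$.

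Choose $k$ with $\delta_k(w)\ne0$, and choose $p\in A_{\{k,k+1\}}$ near $p^0$. For small $t>0$, the vectors $p\pm tw$ are strictly unimodal, have different modes, and collide.\qed

\subsection{Proof of Theorem~\ref{thm:approx} (b1)}

We make the halving argument quantitative. Each round either finds a collision or produces a linear functional that nearly annihilates every flat at the final point. We then show that $d+1$ such functionals cannot exist.

\paragraph{Step 1: Coordinates}
Let $n=2^d+1\le K$ and $r=1/64$. For $x\in\R^{n-1}$ with $\|x\|_1<1$, define a positive vector $P(x)$ by
\[
P(x)_y:=1+\sum_{k<y}x_k\quad(y\le n),\qquad P(x)_y:=2^{n-y-2}\quad(y>n).
\]
Let $f(x):=-H(P(x))$ if $\|x\|_1<1$, and $f(x):=+\infty$ otherwise. This function is convex.

At the start of round $i\in\{0,\dots,d\}$ we have a set $I_i$ of $2^{d-i}$ consecutive coordinates, distinct \emph{pivots} $k_0,\dots,k_{i-1}\notin I_i$, a point $x^i$ that vanishes on $I_i$, and a subgradient $z^i\in\partial f(x^i)$. Initially $I_0=[n-1]$ and $x^0=0$. Put
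\[
D_i(x):=f(x)-f(x^i)-z^i\cdot(x-x^i)\ge0,\qquad
S_i:=\spn\{e_l\mid l\in I_i\},\qquad T_i:=\spn\{e_{k_j}\mid j<i\}.
\]
On $T_i\oplus S_i$ use the norm
\[
\|v\|_{(i)}:=\frac1r\Bigl(\sum_{j<i}16^{i+j}|v_{k_j}|+256^i\sum_{l\in I_i}|v_l|\Bigr)\ge\frac{\|v\|_1}{r}.
\]
We will have $I_{i+1}\subset I_i$ and $k_i\in I_i\setminus I_{i+1}$. Consequently $\|\cdot\|_{(i+1)}$ equals $16\|\cdot\|_{(i)}$ on $T_{i+1}$ and $256\|\cdot\|_{(i)}$ on $S_{i+1}$. We will also have $\|x^{i+1}-x^i\|_{(i)}\le1$, so that
\begin{equation}\label{eq:drift}
\|x^j-x^i\|_{(i)}\le16/15\quad(j\ge i),\qquad\|x^j\|_1\le16r/15.
\end{equation}
In particular, all the points constructed below lie in the interior of the domain of $f$.

Let $\mu_i$ be the least $\mu\ge0$ with the following property:
\begin{equation}\label{eq:mu}
\begin{gathered}
\text{for each $s\in S_i$ with $\|s\|_{(i)}\le1$, there is $t\in T_i$ with}\\
\|t\|_{(i)}\le1\quad\text{and}\quad D_i(x^i+s+t)\le\mu(1-\|t\|_{(i)}).
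\end{gathered}
\end{equation}
Large $\mu$ qualify with $t=0$, and a least one exists by compactness. If $\mu_i=0$, we stop. Otherwise we perform Step 2, followed by Step 3 if $i<d$.

\paragraph{Step 2: The pivot}
Define on $\R^{n-1}$ the convex function
\[
G(v):=\inf_{t\in T_i}\{D_i(x^i+v+t)+\mu_i\|t\|_{(i)}\}\ge0.
\]
It satisfies $G(0)=0$ and is finite on a neighborhood of the unit ball of $S_i$. For $s$ in that ball, $G(s)\le\mu_i$, and the infimum is attained at some $t(s)$ with $\|t(s)\|_{(i)}\le G(s)/\mu_i$. Every $g\in\partial G(s)$ satisfies
\begin{equation}\label{eq:lift}
g\in\partial D_i(x^i+s+t(s)),\qquad|g\cdot t|\le\mu_i\|t\|_{(i)}\quad(t\in T_i).
\end{equation}
The first relation holds because $v\mapsto D_i(x^i+v+t(s))+\mu_i\|t(s)\|_{(i)}$ majorizes $G$ and equals it at $s$. The second holds because $G$ is $\mu_i$-Lipschitz along $T_i$.

The maximum $\mu'$ of $G$ on the unit ball of $S_i$ equals $\mu_i$. Indeed, $\mu'\le\mu_i$, and $\mu'$ has property \eqref{eq:mu} with $t=t(s)$. The maximum is attained at a vertex $s^*=\pm r256^{-i}e_{k_i}$ of the ball, which defines $k_i\in I_i$.

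Take $g^i\in\partial G(s^*)$ and put $\nu_i:=g^i\cdot s^*\ge G(s^*)-G(0)=\mu_i$. Maximality gives $g^i\cdot s\le\nu_i$ on the unit ball of $S_i$. Together with \eqref{eq:lift}, this yields
\begin{equation}\label{eq:g}
|g^i\cdot v|\le\nu_i\|v\|_{(i)}\quad(v\in T_i\oplus S_i),\qquad\text{with equality for }v=e_{k_i}.
\end{equation}
Moreover, for every $v\in\R^{n-1}$,
\begin{equation}\label{eq:minor}
D_i(x^i+v)\ge G(v)\ge g^i\cdot v-\nu_i.
\end{equation}

\paragraph{Step 3: The next round}
Let $I_{i+1}$ be the half of $I_i$ that does not contain $k_i$, and let $I'$ be the other half. Put
\[
s^\circ:=\pm\frac{r256^{-i}}4\Bigl(e_{k_i}+\frac1{|I'|}\sum_{l\in I'}e_l\Bigr),
\]
with the plus sign if and only if $I'$ is the left half. Then $\|s^\circ\|_{(i)}=1/2$, so $G(s^\circ)\le\mu_i/2$ and $\|t(s^\circ)\|_{(i)}\le1/2$. Take $g^\circ\in\partial G(s^\circ)$ and set
\[
x^{i+1}:=x^i+s^\circ+t(s^\circ),\qquad z^{i+1}:=z^i+g^\circ.
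\]
By \eqref{eq:lift}, $z^{i+1}\in\partial f(x^{i+1})$. For $s\in S_i$ with $\|s\|_{(i)}\le1/2$, we have $g^\circ\cdot s\le G(s^\circ+s)\le\mu_i$. Hence
\begin{equation}\label{eq:change}
\begin{gathered}
D_i(x)=D_{i+1}(x)+D_i(x^{i+1})+g^\circ\cdot(x-x^{i+1}),\\
0\le D_i(x^{i+1})\le\mu_i/2,\qquad|g^\circ\cdot v|\le2\mu_i\|v\|_{(i)}\quad(v\in T_i\oplus S_i).
\end{gathered}
\end{equation}

We claim that $\mu_{i+1}\le\mu_i/2$. Let $s\in S_{i+1}$ with $\|s\|_{(i+1)}\le1$. Then $s':=s^\circ+128s$ lies in the unit ball of $S_i$. The point $x':=x^i+s'+t(s')$ satisfies $D_i(x')\le\mu_i$ and $\|x'-x^{i+1}\|_{(i)}\le2$. So $D_{i+1}(x')\le5\mu_i$ by \eqref{eq:change}. Put $t:=(t(s')-t(s^\circ))/128$. Then $\|t\|_{(i+1)}\le3/16$ and $s+t=(x'-x^{i+1})/128$. By convexity,
\[
D_{i+1}(x^{i+1}+s+t)\le\tfrac5{128}\mu_i\le\tfrac12\mu_i(1-\|t\|_{(i+1)}),
\]
which proves the claim.

\paragraph{Step 4: Some $\mu_i$ is zero}
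Suppose that $\mu_0,\dots,\mu_d$ are all positive. By \eqref{eq:drift}, $\|x^d-x^{i+1}\|_{(i)}\le1/15$ for $i<d$. So \eqref{eq:change} gives $D_i(x^d)\le D_{i+1}(x^d)+\mu_i$. Since $D_d(x^d)=0$ and $\mu_{i+1}\le\mu_i/2$, we obtain
\[
D_i(x^d)\le2\mu_i\le2\nu_i\quad(0\le i\le d).
\]
The span of $e_{k_0},\dots,e_{k_d}$ has dimension $d+1$. By Lemma~\ref{lem:flat} at $P(x^d)$, it contains a vector $w=\sum_jw_je_{k_j}$ with $\|w\|_1=1/2$ and $f(x^d+w)+f(x^d-w)=2f(x^d)$. The same identity holds for each nonnegative function $D_i$, so $D_i(x^d\pm w)\le4\nu_i$.

Now \eqref{eq:minor}, \eqref{eq:g}, and \eqref{eq:drift} give $|g^i\cdot w|\le(4+1+16/15)\nu_i\le7\nu_i$. Isolating the coordinate $k_i$ with \eqref{eq:g}, we get
\[
|w_i|\le7r256^{-i}+\sum_{j<i}16^{j-i}|w_j|+\sum_{j>i}|w_j|.
\]
Let $M:=\max_j4^j|w_j|$. Multiplying by $4^i$ gives
\[
4^i|w_i|\le7r+M\sum_{j\ne i}4^{-|i-j|}\le7r+\tfrac23M.
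\]
Thus $M\le21r$ and $\|w\|_1\le4M/3\le28r<1/2$, a contradiction.

\paragraph{Step 5: The colliding pair}
Let $i$ be the round in which $\mu_i=0$. Apply \eqref{eq:mu} to $\pm\bar s$, where $\bar s:=r256^{-i}|I_i|^{-1}\sum_{l\in I_i}e_l$. This gives points $x^\pm=x^i\pm\bar s+t^\pm$ with $\|t^\pm\|_{(i)}\le1$ and $D_i(x^\pm)=0$. Then $f$ is affine on the segment between them, so $P(x^+)$ and $P(x^-)$ collide. Also $\|x^\pm\|_1\le(16/15+2)r<1/16$.

A non-pivot coordinate outside $I_i$ is set once, in Step 3, and never changes. A pivot coordinate $k_j$ receives absolute value at least $r256^{-j}/4$ in round $j$. Its later changes total at most $\sum_{l>j}r16^{-l-j}=r256^{-j}/15$. Therefore the coordinates of $x^\pm$ are positive to the left of $I_i$ and negative to its right, and they have sign $\pm$ on $I_i$. All have absolute value at least $2^{-9d-9}$.

Let $\cC$ consist of the normalizations of all $P(x)$ such that $\|x\|_1\le1/16$, $\min_k|x_k|\ge2^{-9d-9}$, and the positive coordinates of $x$ precede the negative ones. This is a compact set of positive PMFs in $\cS$. It contains the normalizations $p^\pm$ of $P(x^\pm)$.

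Write $I_i=\{\alpha,\dots,\beta-1\}$. From label $\alpha$ to label $\beta$, $P(x^+)$ rises linearly by $r256^{-i}$, and $P(x^-)$ falls linearly by the same amount. So, before normalization, the two regrets of any label sum to at least $r256^{-i}\ge2^{-8d-6}$. Each vector has total mass at most $\frac{17}{16}n+\frac14\le2^{d+1}$. Hence $\conf(p^+,p^-)\ge2^{-9d-8}$.\qed

\subsection{Proof of Theorem~\ref{thm:approx} (b2) and (b3)}

Call $\Gamma=(\Gamma_1,\dots,\Gamma_L):\cU\to\R^{d_1}\times\dots\times\R^{d_L}$ a \emph{sequential measurement} of dimension $d=\sum_id_i$ if
\[
\Gamma_i(p)=M_i(\Gamma_1(p),\dots,\Gamma_{i-1}(p))\,p
\]
for continuous matrix-valued functions $M_i$ on Euclidean space, with $M_1$ constant. We first show that one convex loss can imitate such a map. We then construct one that locates an approximate mode.

\begin{lemma}\label{lem:compile}
Let $\Gamma$ be a sequential measurement of dimension $d$, and let $\zeta>0$. There is a $C^\infty$ strongly convex loss on $\R^d$ whose minimizer $u(p)$ satisfies $\|u(p)-\Gamma(p)\|_2\le\zeta$ for all $p\in\cU$.
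\end{lemma}

\begin{proof}
Approximate each $M_i$ uniformly on a compact neighborhood of its relevant arguments. By uniform continuity this changes $\Gamma$ arbitrarily little. So we may assume that the $M_i$ are smooth and bounded, with bounded first and second derivatives. Let their entries be at most $\Lambda/2$ in absolute value, where $\Lambda>0$.

Choose a bounded smooth $\chi:\R\to\R$ with $\chi(t)=t$ on $[-\Lambda,\Lambda]$, $|\chi'|\le1$, and $|\chi''|\le1/\Lambda$, and apply it coordinatewise. For $u=(u_1,\dots,u_L)$ with $u_i\in\R^{d_i}$ and for small $\eta>0$, put
\[
\phi(u,y):=c+\sum_{i=1}^L\eta^i\Bigl\{\frac12\|u_i\|_2^2-\chi(u_i)\cdot M_i(u_1,\dots,u_{i-1})e_y\Bigr\},
\]
where $c$ makes the loss nonnegative.

Multiply block $(j,l)$ of the Hessian by $\eta^{-(j+l)/2}$. The $i$-th summand then contributes at least $I/2$ to block $(i,i)$. It contributes $O(\sqrt\eta)$ to the other blocks with $j,l\le i$, uniformly in $u$, and nothing elsewhere. So $\phi$ is strongly convex for small $\eta$.

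The stationarity condition for $u_i$, divided by $\eta^i$, reads
\[
u_i=\operatorname{diag}(\chi'(u_i))\,M_i(u_1,\dots,u_{i-1})\,p+O(\eta),
\]
uniformly in $p$. For small $\eta$ this puts all entries of $u_i$ in $[-\Lambda,\Lambda]$, where $\chi'=1$. The $M_i$ are Lipschitz, so induction on $i$ gives $u(p)=\Gamma(p)+O(\eta)$.
\end{proof}

\begin{lemma}\label{lem:search}
For $\epsilon\in(0,1)$, there is a sequential measurement $\Gamma$, of dimension bounded as in {\rm(b2)}, such that for every $p\in\cU$ the value $\Gamma(p)$ determines a label $k$ with $\reg(k,p)<\epsilon$.
\end{lemma}

\begin{proof}
Extend $p$ by zero to all integers; it remains unimodal. Call a function on $\cU$ \emph{known} if it is a continuous function of the measurements made so far. We use the following fact.
\begin{itemize}
\item[$(*)$] Let $Q\subseteq O\subseteq\cU$, with $Q$ compact and $O$ relatively open. If the measurements so far determine whether $p\in O$, then some known function with values in $[0,1]$ equals $1$ on $Q$ and $0$ outside $O$.
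\end{itemize}
Indeed, the images of $Q$ and $\cU\setminus O$ under the measurements are disjoint compact sets.

Let $n_0$ be a power of two, chosen below. The \emph{top blocks} are the intervals $[jn_0,(j+1)n_0]$ with integer $j$ and $0\le jn_0<K$. Halving repeatedly gives $\log_2n_0+1$ levels of blocks, the last of length one. For a block $I=[\alpha,\beta]$, let $\bar p_I$ be the mean of $p_\alpha,\dots,p_\beta$, and put
\[
s_I:=\max\{p_\alpha,p_\beta\},\qquad\xi_I:=\bar p_I-\min\{p_\alpha,p_\beta\},
\]
\[
C_I:=\Bigl\{p\in\cU\Bigm|\max_{y\in I}p_y=\max_yp_y\ge s_I+\epsilon\Bigr\}.
\]
For a top block let $Q_I:=\{p\in\cU\mid\max_{y\in I}p_y=\max_yp_y\ge\epsilon\}$. For any other block let $Q_I:=C_{\hat I}$, where $\hat I$ is its parent. These sets are compact, and $C_I\subseteq Q_I$ by unimodality.

At each level we maintain known weights $w_I:\cU\to[0,1]$ such that
\begin{equation}\label{eq:inv}
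w_I=1\text{ on }Q_I,\qquad\text{and at each $p$ at most six weights of the level are nonzero.}
\end{equation}

\emph{One level.} Assign vectors $v_I\in\R^6$ to the blocks so that every set of at most six is linearly independent. Measure the $18$ numbers
\[
\sum_{I=[\alpha,\beta]}w_I(p)\;v_I\otimes(p_\alpha,p_\beta,\bar p_I).
\]
Together with the weights, they determine $p_\alpha$, $p_\beta$, and $\bar p_I$ for every block with $w_I(p)>0$.

Let $\tau:=\epsilon/(2n_0+2)$. Say that $I$ \emph{survives} at $p$ if
\[
w_I>\tfrac12,\qquad\xi_I>\tau,\qquad s_J<s_I+\tau\ \text{ for every block $J$ of this level with }w_J\ge\tfrac12.
\]
The set $O_I$ of such $p$ is relatively open, and the measurements determine membership in it. It contains $C_I$. For if $p\in C_I$, then $w_I=1$, and unimodality gives $\xi_I\ge\epsilon/(n_0+1)$ and $s_J\le s_I$ for all $J$ of the level.

At most three blocks survive at any $p$. To see this, fix a mode $m$. At most one block has $m$ in its interior. Suppose that two survivors lie in $(-\infty,m]$, with $I$ to the left of $J=[\alpha,\beta]$. Then $s_J-s_I\ge p_\beta-p_\alpha\ge\xi_J>\tau$, which contradicts the survival of $I$. The argument on $[m,\infty)$ is symmetric.

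Apply $(*)$ to $C_I\subseteq O_I$, and use the resulting function as the weight of both halves of $I$. This establishes \eqref{eq:inv} at the next level.

\emph{The output.} Among the endpoints of all blocks with positive weight, at all levels, return one of largest probability. Return $1$ if none has positive probability. If a mode $m$ has $p_m<\epsilon$, every label has regret below $\epsilon$. Otherwise follow a nested chain of blocks containing $m$. The PMF $p$ lies in $Q_I$ for the top block of the chain, and it does not lie in $C_I$ for the block of length one. So the first block of the chain with $p\notin C_I$ has $p\in Q_I$. For that block, $w_I=1$ and $s_I>p_m-\epsilon\ge0$. The returned label therefore lies in $[K]$ and has regret below $\epsilon$.

\emph{Initialization in terms of $K$.} Take $n_0=2^{\lceil\log_2K\rceil}$ and give the single top block weight $1$. The dimension is $18\lceil\log_2K\rceil+18$.

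\emph{Initialization in terms of $\epsilon$.} For $x\in\mathbb Z+\frac12$, let $\lambda_x:=p_{x-1/2}-p_{x+1/2}$. For any mode $m$,
\[
\lambda_x(x-m)\ge0,\qquad\sum_x|\lambda_x|=2p_m,\qquad\sum_x|\lambda_x||x-m|=1.
\]
The last identity follows from summation by parts; it is the one behind Khintchine's representation of unimodal laws. Let $N:=\lceil\log_{4/3}(8\pi/\epsilon)\rceil$ and $\theta_j:=\pi2^{-j}$. As the first measurement, of real dimension $4N$, take
\[
F_j:=\sum_x\lambda_xe^{\mathrm i\theta_jx},\qquad F_j':=\sum_x\lambda_x\,x\,e^{\mathrm i\theta_jx}\qquad(0\le j<N).
\]
Then $|F_j'-mF_j|\le1$. So a coefficient $F_j$ that is not small locates the mode roughly.

To find such a coefficient, put $\Psi(t):=\sum_{j\ge0}(3/2)^j\sin(\theta_jt)$. Let $t\in[2^{l-1},2^l]$ with $l\ge0$. The terms with $j\ge l$ are nonnegative, and those with $j<l$ sum to at least $-2(3/2)^l$. Keeping the terms $j=l+1,l+2,l+3$ gives
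\[
\Psi(t)\ge(3/2)^l\Bigl(\tfrac32\sin\tfrac\pi4+\tfrac94\sin\tfrac\pi8+\tfrac{27}8\sin\tfrac\pi{16}-2\Bigr)>\tfrac12.
\]
The terms with $j\ge N$ sum to at most $4\pi(3/4)^Nt\le\epsilon t/2$. Also, the imaginary part of $e^{-\mathrm i\theta_jm}F_j$ is $\sum_x|\lambda_x|\sin(\theta_j|x-m|)$. Therefore
\[
\sum_{j<N}(3/2)^j|F_j|\ge\sum_x|\lambda_x|\Bigl(\frac12-\frac\epsilon2|x-m|\Bigr)=p_m-\frac\epsilon2.
\]
If $p_m\ge\epsilon$, it follows that $|F_j|>\gamma:=(\epsilon/4)(2/3)^N$ for some $j<N$.

Let $n_0$ be the least power of two that is at least $6/\gamma$. For a top block $I$, let $O_I^0$ be the set of $p\in\cU$ such that $|F_j|>\gamma$ and $|F_j'-yF_j|<2$ for some $j<N$ and some $y\in I$. This set is relatively open, is determined by the first measurement, and contains $Q_I$. Any such $y$ satisfies $|y-m|<3/\gamma\le n_0/2$, so each $p$ lies in at most two of the sets $O_I^0$. Thus $(*)$ gives \eqref{eq:inv} at the top level.

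Finally, with $\ell:=\log_2(1/\epsilon)$ we have $N\le2.41\ell+12.3$ and $\log_2n_0\le\ell+0.585N+5.6$. The dimension is $4N+18(\log_2n_0+1)\le54\ell+300$.
\end{proof}

\paragraph{Proof of (b2)}
Take $\Gamma$ from Lemma~\ref{lem:search}. The nonempty compact sets $Z_k:=\Gamma(\{p\in\cU\mid\reg(k,p)\ge\epsilon\})$, $k\in[K]$, have no common point. Hence there is $\zeta>0$ with $\max_k\dist(\Gamma(p),Z_k)\ge5\zeta$ for all $p\in\cU$. Let $h(u)$ be the least $k$ that maximizes $\dist(u,Z_k)$. Take the loss of Lemma~\ref{lem:compile} for this $\zeta$, and let $\kappa$ be its modulus of strong convexity.

If $\|u-u(p)\|_2\le\zeta$, then $\|u-\Gamma(p)\|_2\le2\zeta$ and $\dist(u,Z_{h(u)})\ge3\zeta$. So $\Gamma(p)\notin Z_{h(u)}$, and $\reg(h(u),p)<\epsilon$. Otherwise $R_p(u)-H(p)\ge\kappa\zeta^2/2$. Since the regret is at most $1$, the claim holds with $C=2/(\kappa\zeta^2)$.

\paragraph{Proof of (b3)}
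Restrict the loss to $n=2d+2$ labels, and apply \eqref{eq:dual} to the uniform PMF $p$ on them. Write $p=\sum_j\lambda_jq^j$ as a convex combination, with $\lambda_j>0$, of vertices of the polytope $\{q\in\Delta_{n-1}\mid\sum_yq_yg_y=0\}$. Each $q^j$ has at most $d+1$ nonzero entries. Since $\sum_j\lambda_jH(q^j)\ge c\cdot p=H(p)$, a minimizing sequence for $R_p$ is minimizing for every $R_{q^j}$. Along a subsequence its label $k$ is constant, and
\[
\sum_j\lambda_j\reg(k,q^j)\ge\frac1{d+1}-\frac1n=\frac1{2d+2}.
\]
This proves (b3).\qed

\subsection{Proof of Theorem~\ref{thm:bias}}

Write $R_p(u,b)$ and $H_b(p)$ for the quantities associated with $\phi(\cdot,b,\cdot)$, and put $\Phi:=\sum_y\phi(\cdot,\cdot,y)$. Consider PMFs whose entries are all at least some $\kappa>0$. For them, $\kappa\Phi\le R_p\le\Phi$. Fix $b^0\in\cB$ and define the nonempty compact convex set
\[
\cB':=\{b\in\cB\mid\min_u\Phi(u,b)\le\Phi(0,b^0)/\kappa\}.
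\]
Every $b\in\cB\setminus\cB'$ has $H_b(p)>H_{b^0}(p)$ for all such $p$. For $b\in\cB'$, the minimizers of $R_p(\cdot,b)$ exist and lie in a fixed bounded set. Hence $H_b(p)$ is jointly continuous on this domain, and it is convex in $b$. For data with such CPDs, a surrogate risk minimizer is obtained by minimizing $\E[H_b(p(X))]$ over $\cB'$ and then minimizing in $u$ pointwise.

\paragraph{Proof of (c1)}
Take $\cC$ from (b1), and let $\kappa$ be the least entry of its members. Let $Z$ be the compact set of pairs $(p,q)\in\cC^2$ with $\conf(p,q)\ge2^{-9d-8}$. Let $\Pi$ be the set of probability measures on $Z$, with the weak topology. Map $(b,\pi)\in\cB'\times\Pi$ to the product of the two sets
\[
\argmin_{b'\in\cB'}\int\{H_{b'}(p)+H_{b'}(q)\}\,d\pi,\qquad
\Bigl\{\pi'\in\Pi\Bigm|\int\{H_b(p+q)-H_b(p)-H_b(q)\}\,d\pi'=0\Bigr\}.
\]
Both sets are convex. The first is nonempty by compactness, and the second by (b1). The graph of the map is closed because the integrands are continuous.

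A set-valued map from a nonempty compact convex subset of a locally convex Hausdorff space to itself has a fixed point if it has a closed graph and nonempty convex values \citep{glicksberg}. Let $(\bar b,\pi)$ be a fixed point. The second integrand is nonnegative, so $\pi$-almost every pair collides under $\phi(\cdot,\bar b,\cdot)$.

Let $X$ consist of a pair $(p,q)\sim\pi$ and an independent fair coin. Let the CPD be $p$ or $q$ according to the coin. Let $\bar a(X)$ be the minimizer of $R_{p+q}(\cdot,\bar b)$ of least norm. It is measurable, being a limit of ridge-regularized minimizers. Almost surely it minimizes both $R_p(\cdot,\bar b)$ and $R_q(\cdot,\bar b)$, so $(\bar a,\bar b)$ minimizes the surrogate risk. Since $\bar a$ ignores the coin, every $h\circ\bar a$ has excess error at least $\int\conf(p,q)\,d\pi\ge2^{-9d-8}$.

\paragraph{Proof of (c2)}
Let $X$ take, with positive probability, each value in the countable set of rational unimodal PMFs with entries above $1/(2K)$. Let the CPD at $X=p$ be $p$. Take a surrogate risk minimizer $(\bar a,\bar b)$; the function $\bar a$ is bounded.

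Run the proof of Theorem~\ref{thm:weak} for $\phi(\cdot,\bar b,\cdot)$, choosing at each step a rational PMF close to the uniform one. It stops at an atom $p$ of $X$, with $w,w'\in E(p)$ as in \eqref{eq:ww}. For small $t>0$, the four vectors $p\pm tw$ and $p\pm tw'$ are positive and unimodal. The score $\bar a(p)$ is optimal for each of them, because
\[
R_{p+tw}(\bar a(p),\bar b)+R_{p-tw}(\bar a(p),\bar b)=2H_{\bar b}(p)=H_{\bar b}(p+tw)+H_{\bar b}(p-tw),
\]
and likewise for $w'$.

Replace the atom $p$ by four new atoms, whose joint probabilities with $Y$ are these four vectors multiplied by $\Pr(X=p)/4$. Give all four the score $\bar a(p)$. The joint law of $(\bar a(X),Y)$ is unchanged, so the first-order condition for $\bar b$ still holds. The first-order condition for $\bar a$ holds at every atom. By convexity and differentiability, $(\bar a,\bar b)$ minimizes the surrogate risk of the new data. Two of the new atoms have the same score and different unique modes, so no labeling function is Bayes optimal.\qed

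\end{document}
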